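# A Sum Rule for Consistency Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency models turn a noise vector into a sample in one step, and independently trained models turn the same noise into similar samples. We ask how much of its noise a sample keeps. The answer is an identity that needs only one directional derivative of the training loss to vanish: up to two explicit corrections, the correlation between noise and sample is half the area under the model's own denoising error curve. For noise or velocity prediction with matching loss weights, this covers every stationary point of every network that ends in a linear layer. As a result, for all data and in every dimension, such a model with correct samples is asymptotically within a factor $2\sqrt2$ of optimal transport in correlation, and of Bayes denoising in integrated error. In particular, the probability flow closes at least 35% of the cost gap between the independent and optimal couplings. The identity also gives a barrier. If one-way functions exist, some distributions have small, exact one-step generators, yet every such stationary point of every polynomial-size network has constant error per pixel.

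## 1 Introduction

Consistency models (Song et al., 2023) learn to map each point of a probability flow (PF) trajectory to its origin. They can be trained without a teacher, by regressing the output at one noise level on a frozen output at the level below. Song et al. observed that the resulting samples resemble those that an independently trained diffusion model produces from the same noise. The usual explanation is that both models approximate the same map. However, consistency training does not descend a fixed loss, and its authors point out that a vanishing gradient need not identify the right map.

Our objective is to determine how strongly a sample is tied to its noise once training has stopped, without assuming that the network can represent the PF. Let $x_t=x+tz$ be a data point with Gaussian noise added. In its simplest form, our answer is the *sum rule*

$$2\,\mathbb E\big[z^\top f(x_T,T)\big]=\int_0^\infty \mathbb E\,|f(x_t,t)-x|^2\,\frac{\mathrm dt}{t^2}.$$

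The left side concerns one-step generation, while the right side concerns zero-shot denoising at every noise level. A single scalar stationarity condition makes them equal.

We use the rule in two directions. No model denoises better than the posterior mean, so samples must keep some of their noise. We show that they keep a universal fraction of the largest amount that any correct generator can keep. Conversely, a model that denoises badly must keep more noise than any correct generator can. Good samples at a stationary point therefore require nearly optimal denoising, even on data for which sampling is easy and denoising is intractable.

## 2 Consistency Models

Let $x\sim p_{\rm data}$ have a finite second moment on $\mathbb R^d$, let $z\sim\mathcal N(0,I)$ be independent of $x$, and let $p_t$ be the law of $x_t=x+tz$. For random vectors we write $\langle U,V\rangle=\mathbb E[U^\top V]$ and $\|U\|^2=\langle U,U\rangle$. The Euclidean norm is $|\cdot|$.

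The PF ODE is $\dot y=\mathbb E[z\mid x_t=y]$, and the *consistency function* $f^*(\cdot,t)$ is its flow from time $t$ back to time $\epsilon>0$. Fix a grid $\epsilon=t_1<\dots<t_N=T$. A *model* is a map $f$ with $f(y,\epsilon)=y$, usually parameterized as

$$f(y,t)=c_{\rm skip}(t)\,y+c_{\rm out}(t)\,F_\theta(y,t),\qquad t>\epsilon. \tag{1}$$

Put $X_n=x_{t_n}$ and $Y_n=f(X_n,t_n)$, and assume $\|Y_n\|<\infty$. We call $Y_N$ the *sample*. Starting from pure noise $Tz$ instead of $X_N$ changes its law by at most $\|x\|/(2T)$ in total variation, by Pinsker's inequality.

We study consistency training (CT) with the squared $\ell_2$ metric and weights $\lambda_n>0$. At convergence the target network equals the online network, whatever the moving-average rate. The derivative of the population loss in a direction $h$, with the target frozen, is then proportional to

$$2\sum_{n=1}^{N-1}\lambda_n\big\langle Y_{n+1}-Y_n,\;h(X_{n+1},t_{n+1})\big\rangle. \tag{2}$$

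Existing guarantees bound the sampling error through consistency or approximation errors (Dou et al., 2024; Chen et al., 2025; Spagnoletti et al., 2026). Recent analyses of the stop-gradient show that the true flow is the only stationary point when $h$ ranges over all functions (Goldstein et al., 2026; Shen et al., 2026; Nath et al., 2026). We need only one direction $h$, and our models may be far from $f^*$.

The closest precursor of the sum rule is the transport-cost identity of Liu, Gong and Liu (2023), which is equivalent to it for the exact flow. The exact flow is an optimal transport map for Gaussian data (Khrulkov et al., 2023), but not in general (Lavenant and Santambrogio, 2022), and we know of no earlier universal approximation ratio for it. Zadik (2026) uses an analogous area identity for maximum likelihood estimation to prove the majorizing measure theorem. That Gaussian correlation is comparable to an information integral is due to this line of work, including J. Liu (2025). Lemma 2 gives a short proof of the direction we need, with an explicit constant.

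## 3 Balanced Models

We first isolate the stationarity condition, then explain when training enforces it.

**Definition 1.** Fix $\beta\ge0$ and let $w_n=\beta+1/t_{n+1}$. The *imbalance* of a model is

$$g_\beta(f)=2\sum_{n=1}^{N-1}w_n\Big\langle Y_{n+1}-Y_n,\;Y_{n+1}-\frac{X_{n+1}}{1+\beta t_{n+1}}\Big\rangle .$$

The model is *balanced* if $g_\beta(f)=0$.

**Parameterization** Every stationary point of CT is balanced in each of two settings.

1. Let $c_{\rm skip}(t)=1/(1+\beta t)$ and $\lambda_n\propto w_n$, and let $F_\theta$ end in a trainable linear layer. By (2), $g_\beta$ is proportional to the derivative along a rescaling of that layer. The case $\beta=0$ is noise prediction. The case $\beta=1$ is velocity prediction, with the weights induced by the unweighted MeanFlow loss (Geng et al., 2025) for uniform times and a fixed data endpoint.

2. Let the weights be arbitrary, and let $c_{\rm skip}(t_n)$ and $c_{\rm out}(t_n)$ be trainable at each level. Then $Y_{n+1}-Y_n$ is orthogonal to $X_{n+1}$ and $Y_{n+1}$, so the model is balanced for every $\beta$. For any fixed $F_\theta$, such coefficients can be found level by level with least squares.

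Song et al. fix a different skip coefficient. For their networks, balance is a hypothesis, which can be measured by one Monte Carlo average.

**Measurements** The *noise correlation* and *energy deficit* of the sample are

$$C(f)=\langle Y_N,z\rangle,\qquad D(f)=\|x_\epsilon\|^2-\|Y_N\|^2 .$$

The *denoising curve* is $M(t)=\|Y_n-x\|^2$ for $t\in[t_n,t_{n+1})$, where $t_{N+1}=\infty$. For $t<\epsilon$ we set $M(t)=t^2d$, the error of returning the input. Its *area* is

$$A(f)=\int_0^\infty M(t)\,\frac{\mathrm dt}{t^2}.$$

**Theorem 1 (Sum rule).** *For every data distribution, grid and model,*

$$2C(f)+\beta D(f)=A(f)+\sum_{n=1}^{N-1}w_n\|Y_{n+1}-Y_n\|^2-g_\beta(f). \tag{3}$$

*Proof.* The proof is a summation by parts, given in Appendix A.1. ∎

For a balanced model there are thus two corrections to $2C=A$. The deficit $D$ vanishes when the sample has the intended law $p_\epsilon$. The sum is a weighted CT loss, which is nonnegative and is absent in continuous time (Appendix B).

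## 4 Balanced Models as Transport Maps and Denoisers

Each side of the sum rule has a natural benchmark. With $\mathrm{mmse}(t)=\|x-\mathbb E[x\mid x_t]\|^2$, define

$$C^*=\sup\langle x',z'\rangle,\qquad A^*=\int_0^\infty \mathrm{mmse}(t)\,\frac{\mathrm dt}{t^2},$$

where the supremum is over couplings of $x'\sim p_{\rm data}$ and $z'\sim\mathcal N(0,I)$. Optimal transport attains $C^*$, and the Bayes denoiser attains $A^*$. Let $r=\max_{n<N} t_{n+1}/t_n$, and let $\Delta$ be the 2-Wasserstein distance between the law of $Y_N$ and $p_{\rm data}$.

**Theorem 2.** *Every balanced model satisfies*

$$2C(f)+\beta D(f)\;\ge\;\frac{C^*}{\sqrt2\,r}-\frac{\|x\|^2}{T}, \tag{4}$$

$$A(f)\;\le\;2C^*+\eta\;\le\;2\sqrt2\,A^*+\eta, \tag{5}$$

*where $\eta=2(\sqrt d+\beta\|x\|)\Delta+\beta\epsilon^2d$. For an arbitrary model, the same bounds hold after subtracting $g_\beta(f)$ from the right side of (4) and adding it to $\eta$.*

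*Proof.* We combine Theorem 1 with the inequality $C^*\le\sqrt2A^*$, which follows from a martingale argument. See Appendix A.2. ∎

Suppose the samples have law $p_\epsilon$, so that $D=0$ and $\Delta\le\epsilon\sqrt d$. As $r\to1$, $\epsilon\to0$ and $T\to\infty$, the bounds become

$$C(f)\ge\frac{C^*}{2\sqrt2},\qquad A(f)\le2\sqrt2\,A^*.$$

Correct samples alone guarantee nothing of this kind. For example, $z\mapsto z_1(1,\dots,1)$ is an exact generator of its own output law, with correlation $1$ although $C^*=\sqrt d$.

The continuous-time version of Theorem 2 applies to the PF itself.

**Corollary 1.** *For bounded data in any dimension and any $\epsilon>0$,*

$$\liminf_{T\to\infty}\ \mathbb E\big[z^\top f^*(Tz,T)\big]\ge\frac{C^*}{2\sqrt2}.$$

A coupling with correlation $C$ has quadratic cost $\|x\|^2+d-2C$. As $\epsilon\to0$, the PF therefore closes more than 35% of the gap between the independent and optimal couplings. No smoothness or log-concavity is needed.

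With two trainable coefficients per level we can also say *which* parts of the noise are kept. Let $P$ be an orthogonal projection, such as one onto a band of spatial frequencies, and suppose $\sigma=\|Px\|/\|Pz\|>0$. Estimate $Px$ first by the best multiple of $PX_n$, and then by the best linear combination of $PX_n$ and $PY_n$. Let $\kappa_n^2$ be the fraction of the first mean squared error that the second estimate removes.

**Theorem 3.** *Suppose that $Y_{n+1}-Y_n$ is orthogonal to $PX_{n+1}$ and $PY_{n+1}$ for every $n<N$. Then*

$$\|PY_N-a\,PX_N\|\le\frac\pi2\,\|Px_\epsilon\|\max_n\kappa_n,\qquad a=\prod_{n=1}^{N-1}\frac{\sigma^2+t_nt_{n+1}}{\sigma^2+t_{n+1}^2}.$$

*Proof.* We adapt the projection argument for temporal-difference learning (Tsitsiklis and Van Roy, 1997). See Appendix A.3. ∎

The number $a$ does not depend on the network, and $\kappa_n$ is at most the corresponding quantity for the Bayes denoiser. On any band where linear denoising is nearly optimal, all such models therefore return nearly the same multiple of their input. Wang et al. (2026) explain agreement between diffusion models through linear denoisers. Theorem 3 proves agreement for arbitrary nonlinear consistency models.

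## 5 Balanced Models under Limited Computation

Hard denoising problems are known to obstruct diffusion sampling (Ghio et al., 2024). Under a conjectured statistical–computational gap, Montanari and Vu (2025) construct nearly optimal efficient denoisers that sample badly, and extend the failure to a class of Lipschitz denoisers. One might hope that a one-step model could converge to a good generator without solving the denoising problem. The sum rule excludes this for every balanced model, with no regularity assumption.

**Corollary 2.** *Suppose $p_{\rm data}$ has at most $K$ support points and $f$ is balanced. For every $\tau\in[\epsilon,T]$, some level $t_n\ge\tau/r$ satisfies*

$$\|Y_n-x\|^2\le\tau\big(2\|x\|\sqrt{2\log K}+\eta\big).$$

For example, let $x=u^{\otimes3}$ with $u$ uniform on $\{\pm1\}^m$, so that $d=m^3$. Take $T\ge m$, bounded $r$ and $\beta$, and $\epsilon=O(1/m)$. If $\Delta/\sqrt d=O(1/m)$, then one network evaluation recovers $x$ to 1% relative error at a noise level $t=\Omega(m)$. This is the order of the statistical limit of tensor PCA. Efficient algorithms are conjectured to fail beyond about $t=m^{3/4}$ (Montanari and Richard, 2014; Hopkins et al., 2015).

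A standard cryptographic assumption gives a stronger failure. Call a sequence of models, one for each $d$, *efficient* if it has the form (1) with $T$, $|c_{\rm skip}|$ and $|c_{\rm out}|$ at most $2^{\mathrm{poly}(d)}$, and with each $F_\theta(\cdot,t_n)$ a Boolean circuit of size $\mathrm{poly}(d)$ acting on fixed-point roundings of its input. The circuits may depend on the data distribution in any way, and $N$ is unrestricted.

**Theorem 4.** *Assume that one-way functions secure against polynomial-size circuits exist. There are data distributions with $\|x\|^2=(1+o(1))d$ for which some efficient models have $\Delta=0$, but every efficient sequence of models with $\epsilon\le1$ satisfies the following.*

*(a) If $\beta$ is fixed and $g_\beta(f)\le o(d)$, then*

$$\frac{\Delta}{\sqrt d}\ \ge\ \frac{r^{-1}\arctan(T/r)-\beta\epsilon^2}{2(1+\beta)}-o(1).$$

*(b) If the model is stationary in $c_{\rm skip}(t_n)$ and $c_{\rm out}(t_n)$ at every level, then $\|Y_N-aX_N\|^2=o(d)$ on every grid, where $a$ is the number in Theorem 3 for $P=I$.*

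*Proof.* We construct data of low entropy that no efficient model denoises better than white Gaussian data. See Appendix A.4. ∎

The grid of Song et al. with $N=150$, $\epsilon=0.002$ and $T=80$ has $r<1.2$. The limiting bound in (a) then exceeds $0.64$ for noise prediction and $0.32$ for velocity prediction. Even a model initialized at a perfect generator has an imbalance of order $d$. In case (b), the model returns essentially its rescaled input.

## 6 Conclusion

We have shown that one stationarity condition ties a consistency model's noise correlation to its integrated denoising error. Balanced models with correct samples approximate both optimal transport and Bayes denoising within a universal factor. Where such denoising is intractable, no efficient model is both balanced and correct.

Our results concern population gradients, the squared $\ell_2$ metric and one-step generation. They do not cover perceptual metrics or multistep sampling. We also do not know the best constant in $C^*\le\sqrt2A^*$. It is at least $1$ (Remark 1), and the value $1$ would improve both factors $2\sqrt2$ to $2$.

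## Appendix A Proofs

### A.1 The Sum Rule

*Proof of Theorem 1.* Write $M_n=\|Y_n-x\|^2$ and $\ell_n=\|Y_{n+1}-Y_n\|^2$. Since $w_n/(1+\beta t_{n+1})=1/t_{n+1}$,

$$w_n\Big(Y_{n+1}-\frac{X_{n+1}}{1+\beta t_{n+1}}\Big)=\beta Y_{n+1}+\frac{Y_{n+1}-x}{t_{n+1}}-z .$$

Apply $2\langle U-V,U\rangle=\|U\|^2-\|V\|^2+\|U-V\|^2$ to the pairs $(Y_{n+1},Y_n)$ and $(Y_{n+1}-x,Y_n-x)$. The $n$-th term of $g_\beta$ becomes

$$\beta\big(\|Y_{n+1}\|^2-\|Y_n\|^2\big)+\frac{M_{n+1}-M_n}{t_{n+1}}+w_n\ell_n-2\langle Y_{n+1}-Y_n,z\rangle .$$

The boundary condition gives $Y_1=x+\epsilon z$, so $\langle Y_1,z\rangle=\epsilon d$ and $M_1=\epsilon^2d$. Summing over $n$,

$$g_\beta=-\beta D-2C+\sum_n w_n\ell_n+\Big[2\epsilon d+\sum_n\frac{M_{n+1}-M_n}{t_{n+1}}\Big].$$

The bracket equals $A(f)$. Indeed, $(0,\epsilon)$ contributes $\epsilon d$ to the area, the constant $M_1$ on $[\epsilon,\infty)$ contributes $\epsilon d$, and the jump at $t_{n+1}$ contributes $(M_{n+1}-M_n)/t_{n+1}$. ∎

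### A.2 Transport and Denoising

The function $\mathrm{mmse}(t)$ is nondecreasing and at most $\min(t^2d,\|x\|^2)$, so $A^*<\infty$. Let $I(t)$ be the mutual information between $x$ and $x_t$. Guo et al. (2005) prove that $I(t)=\int_t^\infty \mathrm{mmse}(s)s^{-3}\,\mathrm ds$ whenever $\|x\|<\infty$. By Tonelli's theorem,

$$A^*=\int_0^\infty I(t)\,\mathrm dt. \tag{6}$$

**Lemma 1.** *If $z'\sim\mathcal N(0,I)$, then $\|\mathbb E[z'\mid U]\|^2\le2I(z';U)$ for any random vector $U$. Consequently, $C^*\le\|x\|\sqrt{2\log K}$ for data with at most $K$ support points.*

*Proof.* For a law $Q$ with mean $v$, the Donsker–Varadhan inequality with test function $y\mapsto v^\top y$ gives $\mathrm{KL}(Q\,\|\,\mathcal N(0,I))\ge|v|^2/2$. Average this standard bound over the conditional laws of $z'$. For the second claim, use $\langle x',z'\rangle=\langle x',\mathbb E[z'\mid x']\rangle$ and $I(z';x')\le\log K$. ∎

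**Lemma 2.** $C^*\le\sqrt2\,A^*$.

*Proof.* Fix a coupling $(x',z')$ and an independent Brownian motion $B$. Let $\mathcal F_t=\sigma(x'+B_{s^2}:s\ge t)$, and put

$$U_t=\mathbb E[x'\mid\mathcal F_t],\qquad V_t=\mathbb E[z'\mid\mathcal F_t].$$

Both are martingales as $t$ decreases. By independence of Brownian increments, conditioning on $\mathcal F_t$ here is the same as conditioning on $x'+B_{t^2}$. Hence $\|x'-U_t\|^2=\mathrm{mmse}(t)$. Lemma 1 and data processing give $\|V_t\|^2\le2I(t)$.

It follows that $\langle U_t,V_t\rangle=\langle U_t,z'\rangle$ tends to $\langle x',z'\rangle$ as $t\to0$, and to $0$ as $t\to\infty$. Fix $q>1$ and set $s_j=q^{-j}$ for $j\in\mathbb Z$. Let $u_j=U_{s_{j+1}}-U_{s_j}$ and $v_j=V_{s_{j+1}}-V_{s_j}$. Orthogonality of martingale increments and Cauchy–Schwarz give

$$\langle x',z'\rangle=\sum_j\langle u_j,v_j\rangle\le\Big(\sum_j\frac{\|u_j\|^2}{s_j}\Big)^{1/2}\Big(\sum_js_j\|v_j\|^2\Big)^{1/2}.$$

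We bound the two sums separately:

$$\sum_j\frac{\|u_j\|^2}{s_j}=\int_0^\infty\sum_{j:\,s_j\le t}\|u_j\|^2\,\frac{\mathrm dt}{t^2}\le\int_0^\infty \mathrm{mmse}(t)\,\frac{\mathrm dt}{t^2}=A^*,$$

$$\sum_js_j\|v_j\|^2=q\int_0^\infty\sum_{j:\,s_{j+1}\ge t}\|v_j\|^2\,\mathrm dt\le q\int_0^\infty\|V_t\|^2\,\mathrm dt\le2qA^*.$$

The last step uses (6). Letting $q\downarrow1$ completes the proof. ∎

**Remark 1.** Let $x$ be uniform on the standard basis of $\mathbb R^d$. Then $C^*=\mathbb E\max_iz_i\sim\sqrt{2\log d}$. Also $I(t)\le\min\{\log d,1/(2t^2)\}$, so (6) gives $A^*\le\sqrt{2\log d}$. The constant in Lemma 2 therefore cannot be smaller than $1$.

**Lemma 3.** *Let $\mu$ be nondecreasing, with $0\le\mu(t)\le t^2d$ and $\mu(t_n)\le M(t_n)$ for all $n$. Then*

$$A(f)\ge\frac1r\int_0^{T/r}\mu(t)\,\frac{\mathrm dt}{t^2}.$$

*Proof.* If $t\in[t_n,t_{n+1})$ with $n<N$, then $t_n\ge t/r$, so $M(t)\ge\mu(t/r)$. The same bound holds for $t<\epsilon$. Integrate over $(0,T)$ and change variables. ∎

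*Proof of Theorem 2.* Theorem 1 gives

$$A(f)\le2C+\beta D+g_\beta. \tag{7}$$

Lemma 3 with $\mu=\mathrm{mmse}$, together with $\mathrm{mmse}\le\|x\|^2$, gives $A(f)\ge A^*/r-\|x\|^2/T$. Combining this with (7) and Lemma 2 proves (4).

For (5), enlarge the probability space to carry $x'\sim p_{\rm data}$ with $\|Y_N-x'\|=\Delta$. Then

$$C=\langle x',z\rangle+\langle Y_N-x',z\rangle\le C^*+\sqrt d\,\Delta,$$

$$D=\epsilon^2d+\|x'\|^2-\|Y_N\|^2\le\epsilon^2d+2\langle x',x'-Y_N\rangle\le\epsilon^2d+2\|x\|\Delta .$$

Substitute both bounds into (7) and apply Lemma 2. ∎

*Proof of Corollary 2.* We have $A(f)\ge\tau^{-1}\min_{t\ge\tau}M(t)$, and each value in this minimum is attained at a level $t_n\ge\tau/r$. Now apply (5) and Lemma 1. ∎

### A.3 Agreement between Models

*Proof of Theorem 3.* The random vectors $\hat x=Px/\|Px\|$ and $\hat z=Pz/\|Pz\|$ are orthonormal. Set $\phi_n=\arctan(t_n/\sigma)$, $\delta_n=\phi_{n+1}-\phi_n$, and

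$$e_n=\cos\phi_n\,\hat x+\sin\phi_n\,\hat z,\qquad e_n^\perp=\sin\phi_n\,\hat x-\cos\phi_n\,\hat z .$$

Then $e_n=PX_n/\|PX_n\|$ and $e_n=\cos\delta_n\,e_{n+1}+\sin\delta_n\,e_{n+1}^\perp$. The best multiple of $PX_n$ estimates $Px$ with residual $\|Px\|\sin\phi_n\,e_n^\perp$. Thus $\kappa_n$ is the norm of the projection of $e_n^\perp$ onto $S_n=\mathrm{span}(PX_n,PY_n)$.

Define $\alpha_1=\|PX_1\|$, $\alpha_{n+1}=\alpha_n\cos\delta_n$, and $R_n=PY_n-\alpha_ne_n\in S_n$. The boundary condition gives $R_1=0$. Since $\alpha_{n+1}e_{n+1}$ is the projection of $\alpha_ne_n$ onto $PX_{n+1}$, we also have $\alpha_Ne_N=aPX_N$.

By hypothesis, $R_{n+1}$ is orthogonal to

$$P(Y_{n+1}-Y_n)=R_{n+1}-R_n-\alpha_n\sin\delta_n\,e^\perp_{n+1}.$$

Therefore

$$\|R_{n+1}\|^2=\langle R_n,R_{n+1}\rangle+\alpha_n\sin\delta_n\,\langle e_{n+1}^\perp,R_{n+1}\rangle. \tag{8}$$

This gives $\|R_{n+1}\|\le\|R_n\|+\alpha_1\delta_n\kappa_{n+1}$. Sum over $n$ and use $\sum_n\delta_n\le\pi/2$. ∎

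### A.4 The Computational Barrier

Under our assumption, there is a polynomial-time generator of any polynomial stretch whose output is indistinguishable from uniform bits, up to negligible advantage, by polynomial-size circuits (Håstad et al., 1999).

Let $k=\lfloor d^{1/8}\rfloor^2$, and stretch a uniform seed $u\in\{\pm1\}^k$ to $k(d-k)$ signs. Split them into $d-k$ blocks of length $k$, and let $G(u)\in\mathbb R^{d-k}$ list the block sums divided by $\sqrt k$. The data are

$$x=\big(G(u),\,u/d\big).$$

The seed is stored in the data so that membership in the support can be checked in polynomial time. The signs of the last $k$ coordinates of $x_T$ are uniform, and using them as a seed gives an efficient model with $\Delta=0$.

The statistic $|G(u)|^2/d$ is efficiently computable and at most $k$, so pseudorandomness gives $\|x\|^2=(1+o(1))d$. Lemma 1 with $K=2^k$ then gives $C^*=o(d)$.

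**Lemma 4.** *Fix the polynomial in the definition of efficiency. There is $\gamma=\gamma(d)\to0$ such that every map $h(y)=c\,y+c'F(y)$ and every noise level $t$ within those bounds satisfy*

$$\|h(x_t)-x\|^2\ge d\Big(\frac{t^2}{1+t^2}-\gamma\Big).$$

*Proof.* Taking $\gamma\ge d^{-1/2}$, we may assume $t\ge d^{-1/4}$. Clip the first $d-k$ outputs of $h$ to $[-\sqrt k,\sqrt k]$, and let $S$ be their squared distance from $G(u)$, divided by $d$. Then $0\le S\le4k$ and $\|h(x_t)-x\|^2\ge d\,\mathbb ES$. We modify the experiment twice.

First, remove the term $u/d$ from the last $k$ inputs. Given $u$, this changes the input law by at most $\sqrt k/(2td)$ in total variation. It therefore changes $\mathbb ES$ by at most $2d^{-3/8}$.

Second, replace the pseudorandom signs by uniform signs. After the first change, $S$ depends only on those signs and on independent Gaussian noise. A polynomial-size randomized circuit can simulate it with exponentially small error and accept with probability $S/(4k)$. The second change thus alters $\mathbb ES$ by $o(1)$. This holds uniformly, because the circuit may hard-wire the worst $h$ and $t$ for each $d$.

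The first $d-k$ coordinates are now independent, each with a law $\nu_k$ that converges weakly to $\mathcal N(0,1)$. Hence $\mathbb ES\ge(1-k/d)\,e_k(t)$, where $e_k$ is the scalar minimum mean squared error for $\nu_k$. With $\varphi_t$ the density of $\mathcal N(0,t^2)$,

$$e_k(t)=\int\Big(m_2-\frac{m_1^2}{m_0}\Big)\mathrm dy,\qquad m_j(y)=\int v^j\varphi_t(y-v)\,\nu_k(\mathrm dv).$$

Each $m_j(y)$ converges, since its integrand is bounded and continuous in $v$. Fatou's lemma gives $\liminf_k e_k(t)\ge t^2/(1+t^2)$. This lower bound is uniform in $t$, because each $e_k$ is nondecreasing and $t^2/(1+t^2)$ increases continuously from $0$ to $1$. ∎

*Proof of Theorem 4(a).* Apply Lemma 3 with $\mu(t)=d\,\big(t^2/(1+t^2)-\gamma\big)_+$. Since $\int_0^\infty\min(1,\gamma/t^2)\,\mathrm dt=2\sqrt\gamma$,

$$A(f)\ge\frac dr\big(\arctan(T/r)-2\sqrt\gamma\big).$$

On the other hand, Theorem 2 gives

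$$A(f)\le o(d)+2\big(1+\beta+o(1)\big)\sqrt d\,\Delta+\beta\epsilon^2d .$$

Comparing the two bounds proves the claim. ∎

*Proof of Theorem 4(b).* Use the notation of Appendix A.3 with $P=I$, so that $\sigma\to1$. Orthogonality of $Y_{n+1}-Y_n$ and $Y_{n+1}$ gives $\|Y_n\|^2\le\|Y_1\|^2\le3d$ for large $d$. The linear residual

$$W_n=x-\frac{\sigma^2}{\sigma^2+t_n^2}X_n=\sigma\sqrt d\,\sin\phi_n\,e_n^\perp$$

has $\|W_n\|^2/d$ within $|\sigma^2-1|$ of $t_n^2/(1+t_n^2)$.

Apply Lemma 4 to the maps $y\mapsto\sigma^2y/(\sigma^2+t_n^2)+s f(y,t_n)$ with $s\in[0,1]$. After enlarging $\gamma=o(1)$, we obtain $\|W_n-sY_n\|^2\ge\|W_n\|^2-\gamma d$ for all $n$ and $s$. The choice $s=\sqrt\gamma$ gives $\langle W_n,Y_n\rangle\le2\sqrt\gamma\,d$. Consequently,

$$\langle e_n^\perp,R_n\rangle=\langle e_n^\perp,Y_n\rangle\le\sqrt d\,\omega(\phi_n),\qquad \omega(\phi)=\min\Big\{\sqrt3,\ \frac{2\sqrt\gamma}{\sigma\sin\phi}\Big\}.$$

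Insert this into (8), use $2\langle R_n,R_{n+1}\rangle\le\|R_n\|^2+\|R_{n+1}\|^2$, and sum over $n$. Since $\omega$ is nonincreasing,

$$\|R_N\|^2\le2\sqrt3\,d\sum_n\delta_n\,\omega(\phi_{n+1})\le2\sqrt3\,d\int_0^{\pi/2}\omega(\phi)\,\mathrm d\phi .$$

The integral tends to zero by dominated convergence. ∎

## Appendix B Continuous-Time Extensions

Let $Y_t=f(x+tz,t)$ for $t\in[\epsilon,T]$. In continuous time, the CT derivative (2) becomes $2\int\lambda(t)\langle\dot Y_t,h(x_t,t)\rangle\,\mathrm dt$ (Song et al., 2023, Theorem 6). Accordingly, define

$$g_\beta(f)=2\int_\epsilon^T\Big\langle\dot Y_t,\ \beta Y_t+\frac{Y_t-x}{t}-z\Big\rangle\,\mathrm dt .$$

Set $M(t)=\|Y_t-x\|^2$ on $[\epsilon,T]$, extended by $t^2d$ below $\epsilon$ and by $M(T)$ above $T$. Define $C$, $D$ and $\Delta$ using $Y_T$.

**Theorem 5.** *Suppose $t\mapsto Y_t$ is almost surely absolutely continuous and $\int_\epsilon^T\|\dot Y_t\|^2\,\mathrm dt<\infty$. Then*

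$$2C(f)+\beta D(f)=A(f)-g_\beta(f),$$

*and Theorem 2 holds with $r=1$.*

*Proof.* The three terms of $g_\beta$ integrate to $-\beta D$, $\int_\epsilon^TM'(t)t^{-1}\,\mathrm dt$ and $2\epsilon d-2C$. Integration by parts shows that the middle term equals $A(f)-2\epsilon d$, which proves the identity. Since $M\ge\mathrm{mmse}$ on $(0,T]$, we have $A(f)\ge A^*-\|x\|^2/T$. The rest of the proof of Theorem 2 is unchanged. ∎

*Proof of Corollary 1.* Suppose $|x|\le R$. The PF velocity $v(y,t)=\mathbb E[z\mid x_t=y]$ is smooth, and its spatial Jacobian $t^{-1}I-t^{-3}\mathrm{Cov}(x\mid x_t=y)$ is bounded for $t\in[\epsilon,T]$. Thus $f^*$ is continuously differentiable, its spatial Jacobian $J$ is bounded, and $\partial_tf^*=-Jv$.

It follows that $\dot Y_t=J\,(z-v(x_t,t))$ is square integrable and has conditional mean zero given $x_t$. Since $(Y_t-x)/t-z=(Y_t-x_t)/t$ is a function of $x_t$, we get $g_0(f^*)=0$. Theorem 5 yields

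$$2C(f^*)\ge C^*/\sqrt2-R^2/T .$$

It remains to replace $x_T$ by pure noise. Along a PF trajectory, $\frac{\mathrm d}{\mathrm dt}(y/t)=-\mathbb E[x\mid x_t=y]/t^2$, so $|f^*(Ty,T)|\le R+\epsilon|y|$. Hence $\psi_T(y)=y^\top f^*(Ty,T)$ grows at most quadratically, uniformly in $T$, and

$$\mathbb E\,\psi_T(z+x/T)=C(f^*)+O(1/T).$$

As $T\to\infty$, the law of $z+x/T$ converges to that of $z$ in total variation, with bounded fourth moments. Therefore $\mathbb E\,\psi_T(z)-C(f^*)\to0$, which proves the corollary. ∎
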